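# A Sharp Threshold for Variable Selection in Misspecified Binary Classification without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the Lasso with the quadratic loss applied to binary labels from a single-index model. Its known selection guarantees require predictors to have linear conditional means given the index. We drop this condition and allow the irrelevant predictors to be arbitrary nonlinear functions of the $s$ significant ones. For most sign patterns of the coefficients, the resulting bias consists of one explicit term and a remainder of order $\log(s\kappa)/s$, where $\kappa$ is the largest eigenvalue of the correlation matrix. This gives conditions for sign recovery with $p$ predictors and a sample size of order $s\log p$. When the significant predictors are i.i.d. and uncorrelated with the others, we find the exact boundary between guaranteed success and possible failure. It depends on their skewness and kurtosis and on the ratio $(\log\kappa)^k/s^{k-1}$, where $k$ is the first nonlinear Hermite degree of the link.

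**Keywords:** Hall–Li theorem; Lasso; linearity condition; model misspecification; sign consistency

## 1. Introduction

A popular way to select predictors in high-dimensional classification is to regard class labels as numbers and run the Lasso [1]. The fitted linear model is wrong, yet the method often finds the right predictors. Furmańczyk and Rejchel [2] explained this in the following setting.

An object is described by predictors $X\in\mathbb R^p$ and a label $Y\in\{-1,1\}$, and

$$P(Y=1\mid X=x)=g(\beta_0+\beta^\top x)\tag{1}$$

with an unknown function $g$. The significant predictors form the set $T=\{j:\beta_j\ne0\}$ of size $s$. Given $n$ independent copies of $(X,Y)$, one computes

$$(\hat b_0,\hat b)\in\arg\min_{b_0,b}\ \frac1{2n}\sum_{i=1}^n\big(Y^{(i)}-b_0-b^\top X^{(i)}\big)^2+\lambda|b|_1 .\tag{2}$$

For centred predictors, $\hat b$ estimates $b_*=H^{-1}E[XY]$, where $H=E[XX^\top]$. By the results of Brillinger [3] and Li and Duan [4], $b_*$ is proportional to $\beta$ under the *linearity condition*

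$$E[X\mid\beta^\top X]\ \text{ is a linear function of }\ \beta^\top X.\tag{3}$$

This is Assumption 3 of [2]. It is defended there by the theorem of Hall and Li [5], according to which (3) holds approximately for most directions $\beta$ when $p$ is large.

That theorem does not settle the matter for variable selection. It concerns typical directions in $\mathbb R^p$, which are not sparse. Moreover, if $|\beta|_2$ is fixed, the nonzero coefficients are of order $s^{-1/2}$, so the bias must stay below this level in all $p$ coordinates at once. Each additional irrelevant predictor is another opportunity to imitate the nonlinear part of $g$. We therefore ask: **how many irrelevant predictors, depending on the significant ones in an arbitrary way, can the Lasso tolerate?**

If $\beta$ is fixed in advance, one such predictor can already do harm. The standardized residual of the linear regression of $g(\beta_0+\beta^\top X)$ on the significant predictors is irrelevant in (1), but its coefficient in $b_*$ is of order one. So we fix the distribution of $X$ and choose the signs of the coefficients at random, as in the simulations of [2].

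Our main result is the following. Suppose that the significant predictors are i.i.d., standardized and uncorrelated with the others, and that their coefficients have equal magnitudes. Let $\mu_3,\mu_4$ be their third and fourth moments, and let $\kappa$ bound the largest eigenvalue of $H$. Put $m(z)=2g(\beta_0+|\beta|_2z)-1$ and $m_d=Em^{(d)}(Z)$ with $Z\sim N(0,1)$. Let $k$ be the least $d\ge2$ with $m_d\neq0$, and define

$$\Gamma=\frac{m_2^2}{4m_1^2}\,(\mu_4-\mu_3^2-1)+\frac{m_k^2}{k!\,m_1^2}\cdot\frac{(2\log\kappa)^k}{s^{k-1}}.\tag{4}$$

If $\Gamma$ stays below one as $s\to\infty$, then a sample of size of order $s\log p$ suffices to recover the signs of $\beta$, whatever the subgaussian irrelevant predictors are. If $\Gamma$ stays above one, then there are irrelevant predictors for which every $\lambda$ fails, however large the sample is. Thus, a large $s$ helps to dispense with (3). A large $p$ can only hurt, and it affects the boundary only through $\kappa$. We also prove nonasymptotic results for dependent significant predictors.

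Selection in misspecified single-index models has been studied in several papers. The results of [2,6,7] identify $T$ under (3), and the one in [2] needs $n$ of order $s^2\log p$. Neykov, Liu and Cai [8] reach the order $s\log p$ for the Lasso with Gaussian predictors. The Hall–Li theorem was refined by Leeb [9] and by Steinberger and Leeb [10], who work with uniformly distributed directions and the Euclidean norm. Approximate proportionality without (3) is proved in [11–13] for predictors with independent coordinates, possibly after a linear transformation. We know of no earlier selection guarantee for (2) that allows arbitrary nonlinear dependence of the irrelevant predictors on the significant ones.

Several of our tools come from elsewhere. Random signs were used for the Lasso in linear models by Candès and Plan [14]. Second-order concentration in the weights of a sum, together with a condition on quadratic forms, is the method of Bobkov, Chistyakov and Götze [15]; see [16] for second-order concentration on the discrete cube. We also use the optimality conditions as arranged by Wainwright [17] and an inequality of Major [18].

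Section 2 contains assumptions and notation. In Section 3 we describe the bias at the population level, and in Section 4 we apply this to the Lasso. The threshold (4) is established in Section 5 and evaluated in Section 6. All proofs are in Appendix A.

## 2. Assumptions and Notation

Throughout, $p>s\ge8$, $EX=0$ and $H_{jj}=1$ for all $j$. We use the following notation:

- $\beta=\nu\theta$, where $\nu=|\beta|_2$ and $\theta_j=\varepsilon_ja_j$ for $j\in T$, with $a_j>0$ and $\sum_{j\in T} a_j^2=1$;
- the sign vector $\varepsilon$ is uniform on $\{-1,1\}^T$ and independent of the predictors;
- $S=\theta^\top X$, so that $E[Y\mid X]=m(S)$;
- $E$ and $\|\cdot\|_q$ are the expectation and the $L^q$-norm for fixed signs, while $E_\varepsilon$, $P_\varepsilon$ and $\|\cdot\|_{q,\varepsilon}$ refer to the signs;
- $\mathbb P$ is the joint distribution of the signs and the sample;
- $X_T$ is the vector of significant predictors and $H_T$ is its covariance matrix;
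- $|\cdot|_q$ is the $l_q$-norm, $|\cdot|_F$ and $|\cdot|_{op}$ are the Frobenius and operator norms, and $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

An important role is played by the centred squared radius

$$R=\sum_{j\in T}a_j^2(X_j^2-1).$$

For $\kappa\ge1$, a *$\kappa$-family* is a finite collection $(U_j)$ of centred functions of $X$, not depending on $\varepsilon$, such that $EU_j^2\le1$ and the covariance matrix has operator norm at most $\kappa$. It satisfies Bessel's inequality

$$\sum_j(E[U_j\chi])^2\le\kappa\,E\chi^2\qquad\text{for every }\chi\in L^2.\tag{5}$$

**Assumption 1.** There is $K\ge1$ such that $\max_j a_j\le K/\sqrt s$, $\lambda_{\min}(H_T)\ge1/K$, and the first five derivatives of $m$ are bounded by $K$. Moreover, for all vectors $v$ and matrices $B$,

$$\|v^\top X_T\|_{\psi_2}\le K|v|_2,\qquad \|X_T^\top BX_T-\operatorname{tr}(BH_T)\|_4\le K|B|_F.\tag{6}$$

Assumption 1 does not restrict the irrelevant predictors. By the Hanson–Wright inequality, (6) holds for independent subgaussian coordinates and their bounded linear images [19]. It also holds under convex concentration [20], for instance for strongly log-concave distributions.

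In Section 5 we use a more specific setting, which implies Assumption 1.

**Assumption 2.** The significant predictors are i.i.d. with a fixed subgaussian distribution, and $a_j=s^{-1/2}$. The numbers $\beta_0$ and $\nu>0$ are fixed, and $g$ is a fixed distribution function whose characteristic function decays faster than every power.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $K$ and, under Assumption 2, on the objects fixed there.

## 3. On the Population Bias

We start with a version of the Hall–Li theorem in the supremum norm. The size of the family does not enter the bound.

**Theorem 1.** *Suppose that Assumption 1 holds and $(U_j)$ is a $\kappa$-family. With $P_\varepsilon$-probability at least $1-1/s$,*

$$\max_j\Big|E[U_jY]-m_1E[U_jS]-\frac{m_2}2E[U_jR]\Big|\le C\,\frac{\log(s\kappa)}s .\tag{7}$$

Thus, as far as covariances are concerned, the label can be replaced by $m_1S+m_2R/2$. Applying this to the coordinates of $H^{-1}X$ gives a substitute for the Li–Duan identity.

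**Corollary 1.** *Suppose that Assumption 1 holds and $\lambda_{\min}(H)\ge1/K$. Put $w=H^{-1}E[XR]$. Then $|w|_2\le C/\sqrt s$, and with $P_\varepsilon$-probability at least $1-1/s$,*

$$\Big|b_*-m_1\theta-\frac{m_2}2w\Big|_\infty\le C\,\frac{\log s}s.\tag{8}$$

The bound (8) is uniform in $p$. The correction $w$ does not depend on the signs. It can be as large as a true coefficient, but at most $C/\delta^2$ of its coordinates exceed $\delta/\sqrt s$.

The rate in (8) cannot be improved. To see this, let $X_T$ be standard normal and $a_j=s^{-1/2}$. Split $T$ into $\sqrt s$ equal blocks with normalized indicator vectors $\xi_j$, and take the irrelevant predictors $((\xi_j^\top X_T)^2-1)/\sqrt2$. Then $H=I$, and the corresponding errors in (8) equal $m_2((\xi_j^\top\varepsilon)^2-1)/(\sqrt2\,s)$. If $m_2\ne0$, the largest of them is of order $(\log s)/s$.

## 4. Variable Selection Properties of the Lasso

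Without (3) the vector $b_*$ need not be sparse, so we analyse (2) directly. We say that *the Lasso recovers the signs at $\lambda$* if (2) has a unique solution and $\operatorname{sign}(\hat b)=\operatorname{sign}(\beta)$. We say that it *fails at $\lambda$* if no solution has these signs.

Let $e_j$ be the coordinate vectors, and define

$$\begin{aligned}\pi_j&=H_T^{-1}e_j,& W_j&=\pi_j^\top X_T&&\text{for }j\in T,\\ \pi_j&=H_T^{-1}E[X_TX_j],& W_j&=X_j-\pi_j^\top X_T&&\text{for }j\notin T.\end{aligned}$$

Put $v_j=\pi_j^\top\varepsilon$ and $\tilde u_j=m_1\theta_j+\frac{m_2}{2}E[W_jR]$. For $x,y\in\mathbb R^p$ define the margin

$$M_\lambda(x,y)=\min\Big\{\min_{j\in T}\varepsilon_j(x_j-\lambda y_j),\ \min_{j\notin T}\big(\lambda-|x_j+\lambda y_j|\big)\Big\}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, $\max_j\|X_j\|_{\psi_2}\le K$, $\lambda_{\max}(H)\le\kappa$ and $n\ge Cs\log p$. Let*

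$$r_\lambda=C\left(\frac{\log(s\kappa)}s+(1+\lambda\sqrt s)\sqrt{\frac{\log p}n}\right).$$

*With $\mathbb P$-probability at least $1-C/s$, the following holds for all $\lambda>0$ simultaneously. The Lasso recovers the signs at $\lambda$ if $M_\lambda(\tilde u,v)>r_\lambda$, and it fails at $\lambda$ if $M_\lambda(\tilde u,v)<-r_\lambda$.*

When the radial term vanishes, conditions familiar from linear models are enough.

**Corollary 2.** *In the setting of Theorem 2, suppose that $m_2E[XR]=0$ and*

$$m_1\ge\frac1K,\qquad \min_{j\in T}a_j\ge\frac1{K\sqrt s},\qquad\max_{j\in T}|\pi_j|_1\le K,\qquad\max_{j\notin T}|\pi_j|_1\le1-\frac1K.$$

*If $n\ge Cs\log p$ and $\log(s\kappa)\le c\sqrt s$, then the Lasso recovers the signs at $\lambda=1/(2K^3\sqrt s)$ with $\mathbb P$-probability at least $1-C/s$.*

The equality $E[XR]=0$ holds, for instance, when $X$ and $-X$ have the same distribution. The last displayed inequality is the irrepresentable condition. The sample size has the same order as in the Gaussian result of [8]. It is optimal for $p\ge s^2$: a label carries at most one bit, so by Fano's inequality no method finds $T$ from $o(s\log(p/s))$ observations, even with standard normal predictors.

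## 5. The Sharp Threshold

We now work under Assumption 2 and let $s\to\infty$, with $p$, $n$ and $\kappa\in[1,p-s]$ depending on $s$. We have $m_1>0$. The numbers $m_d$ are the Hermite coefficients of $m$. Since $m$ is bounded and nonconstant, it is not affine, so the degree $k$ in (4) exists.

Let $\mathcal D(\kappa,K)$ be the class of distributions of $X$, with the given law of $X_T$, for which $\lambda_{\max}(H)\le\kappa$ and

$$E[X_TX_j]=0,\qquad\|X_j\|_{\psi_2}\le K\qquad\text{for all }j\notin T.$$

The case $\kappa=1$ means that $H=I$, while $\kappa=p-s$ leaves the correlations between irrelevant predictors unrestricted. The irrepresentable condition holds in this class with the largest possible margin. Any failure in large samples is therefore caused by misspecification.

**Theorem 3.** *Suppose that Assumption 2 holds and let $\Gamma$ be given by (4).*

*(a) If $\limsup\Gamma<1$, then for every $K$ there are constants $c_0,C_0>0$ with the following property. If $n\ge C_0s\log p$, the Lasso recovers the signs at $\lambda=c_0/\sqrt s$ with $\mathbb P$-probability tending to one, uniformly over $\mathcal D(\kappa,K)$.*

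*(b) If $\liminf\Gamma>1$, then there are constants $K,C_0$ and distributions in $\mathcal D(\kappa,K)$ with $\lambda_{\min}(H)\ge1/K$ that have the following property. For every $n\ge C_0s\log p$, with $\mathbb P$-probability tending to one, the Lasso fails at all $\lambda>0$.*

The two terms of $\Gamma$ describe different mechanisms. The first comes from a single irrelevant predictor that measures the radius of $X_T$. It is present even when $H=I$. The second comes from many polynomials of degree $k$ in $X_T$, one of which happens to be aligned with $\beta$. It becomes visible when $\log\kappa$ reaches the order $s^{1-1/k}$.

If the significant predictors are uniform on $\{-1,1\}$ and $m_2\ne0$, then $R=0$ and $k=2$. Part (b) then shows that the order $\sqrt s$ in Corollary 2 is sharp. In the same example, Corollary 1 shows that $b_*$ separates significant from irrelevant predictors for every $p$. So the Lasso can fail even though its population target ranks the predictors correctly.

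Theorem 3 does not decide the case $\Gamma\to1$. Part (b) concerns exact recovery by (2), and makes no claim about thresholded estimators or other loss functions.

## 6. Examples

The quantity $\tau^2=\mu_4-\mu_3^2-1$ is the residual variance of $X_j^2$ after linear regression on $X_j$. It equals $2$ for normal predictors and $0$ for two-valued ones. For standardized $\mathrm{Binomial}(2,f)$ genotypes it equals $1$, whatever the allele frequency $f$.

The logistic and arctangent links used in [2] satisfy Assumption 2, and so does the probit link. In all three cases $g'$ is even and strictly decreasing on $(0,\infty)$. Hence $m_2=E[Zm'(Z)]$ is nonzero if $\beta_0\ne0$. If $\beta_0=0$, then $m_2=0$ and $m_3=\operatorname{Cov}(Z^2,m'(Z))<0$. The critical order of $\log\kappa$ is therefore $s^{2/3}$ for balanced classes. For unbalanced classes it is $s^{1/2}$, provided that the first term of (4) is below one.

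For the probit link, put $\rho=\nu/\sqrt{1+\nu^2}$ and $z_0=\beta_0/\sqrt{1+\nu^2}$, so that $P(Y=1)\to\Phi(z_0)$. Differentiating $Em(Z+x)=2\Phi(z_0+\rho x)-1$ at $x=0$ gives

$$\Gamma=\rho^2z_0^2\Big(\frac{\tau^2}4+\frac{2\log^2\kappa}s\Big)\quad\text{if }\beta_0\ne0,\qquad\quad\Gamma=\frac{4\rho^4\log^3\kappa}{3s^2}\quad\text{if }\beta_0=0.$$

Suppose that $\log\kappa=o(\sqrt s)$. With normal significant predictors, recovery is guaranteed at every signal strength $\nu$ exactly when the rarer class has limiting probability at least $\Phi(-\sqrt2)\approx0.079$. With genotypes the corresponding value is $\Phi(-2)\approx0.023$.

## Appendix A. Proofs and Auxiliary Results

### Appendix A.1. Results from Section 3

For a function $f$ on $\mathbb R$, put $\bar f=E_\varepsilon f(S)$ and $f_d=Ef^{(d)}(Z)$. Let $\varepsilon^{[l]}$ be $\varepsilon$ with the $l$-th sign reversed. For $F$ on $\{-1,1\}^T$ define

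$$\partial_lF=\varepsilon_l\big(F(\varepsilon)-F(\varepsilon^{[l]})\big)/2,\qquad\nabla F=(\partial_lF)_l,\qquad\nabla^2F=(\partial_l\partial_rF)_{l,r}.$$

The operators $\partial_l$ commute, satisfy $\partial_l^2=0$ and are contractions in $L^2(P_\varepsilon)$. We use the Poincaré inequality $\operatorname{Var}_\varepsilon F\le E_\varepsilon|\nabla F|_2^2$. We also use the moment inequality ([21], Theorem 2), which states that for $q\ge2$

$$\|(F-E_\varepsilon F)_+\|_{q,\varepsilon}\le C\sqrt q\,\Big\|\Big(\sum_l\big(F(\varepsilon)-F(\varepsilon^{[l]})\big)_+^2\Big)^{1/2}\Big\|_{q,\varepsilon}.\tag{A1}$$

Applied to $F$ and $-F$, it gives

$$\|F-E_\varepsilon F\|_{q,\varepsilon}\le C\sqrt q\,\big\||\nabla F|_2\big\|_{q,\varepsilon}.\tag{A2}$$

For smooth $f$ we have

$$\partial_lf(S)=a_lX_l\int_0^1f'(S-2x\theta_lX_l)\,dx=a_lX_lf'(S)+O(|f''|_\infty a_l^2X_l^2).\tag{A3}$$

Finally, testing against unit vectors and matrices and using Hölder's inequality with (6), we get

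$$|E[U\chi X_T]|_2+|E[U\chi(X_TX_T^\top-H_T)]|_F\le C\|U\|_2\|\chi\|_4\tag{A4}$$

for all random variables $U$ and $\chi$.

**Lemma A1.** *Under Assumption 1, $\|R\|_4\le Cs^{-1/2}$ and*

$$\|\bar f-f_0\|_4\le C(|f''|_\infty+|f'''|_\infty)s^{-1/2},\qquad\|\bar f-f_0-f_2R/2\|_2\le C|f^{(4)}|_\infty s^{-1}.$$

**Proof.** The first claim is (6) with $B=\operatorname{diag}(a_l^2)$. Put $\phi(x)=Ef(\sqrt xZ)$. Fix $X$ and replace the signs one at a time by standard normal variables, as in Lindeberg's method. The first three moments agree, so Taylor's formula gives

$$|\bar f-\phi(1+R)|\le C|f^{(d)}|_\infty\sum_l|a_lX_l|^d,\qquad d=3,4.$$

The sum has $L^4$-norm at most $Cs^{1-d/2}$. Gaussian integration by parts gives $\phi'(x)=\frac12Ef''(\sqrt xZ)$ and $\phi''(x)=\frac14Ef^{(4)}(\sqrt xZ)$. Expanding $\phi$ at $1$ finishes the proof. $\square$

The next bound is proportional to $E_\varepsilon G^2$. This will allow us to sum it over a family of any size by means of (5).

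**Lemma A2.** *Suppose that $E_\varepsilon G=0$, $E_\varepsilon|\nabla G|_2^2\le L^2$ and $\max_\varepsilon|\nabla^2G|_{op}\le L$. Then for $q\ge2$,*

$$E_\varepsilon|G|^q\le(Cq)^qL^{q-2}s^2\,E_\varepsilon G^2.$$

**Proof.** Let $\Xi=|\nabla G|_2$. Fix $\varepsilon$ and a unit vector $y$ with $\Xi(\varepsilon)=y^\top\nabla G(\varepsilon)$. Then

$$\Xi(\varepsilon)-\Xi(\varepsilon^{[l]})\le y^\top\big(\nabla G(\varepsilon)-\nabla G(\varepsilon^{[l]})\big)=2\varepsilon_l(\nabla^2G\,y)_l .$$

Hence (A1) gives $\|\Xi\|_{q,\varepsilon}\le E_\varepsilon\Xi+C\sqrt q\,\||\nabla^2G|_{op}\|_{q,\varepsilon}$. Since each $\partial_l$ is a contraction,

$$(E_\varepsilon\Xi)^q\le L^{q-2}sE_\varepsilon G^2,\qquad E_\varepsilon|\nabla^2G|_{op}^q\le L^{q-2}E_\varepsilon|\nabla^2G|_F^2\le L^{q-2}s^2E_\varepsilon G^2.$$

It remains to apply (A2). $\square$

**Proof of Theorem 1.** Let $h(z)=m(z)-m_0-m_1z$, so that $h_0=h_1=0$ and $h_2=m_2$. Fix a member $U$ of the family and put $F(\varepsilon)=E[Uh(S)]=E[UY]-m_1E[US]$. By Lemma A1,

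$$|E_\varepsilon F-m_2E[UR]/2|\le C/s.\tag{A5}$$

We show that $G=F-E_\varepsilon F$ satisfies the conditions of Lemma A2 with $L=C/s$.

First, consider the second differences. For $l\ne r$, two applications of the integral formula in (A3) and a Taylor expansion give

$$\partial_l\partial_rh(S)=a_la_rX_lX_r\Big\{h''(S)-(\theta_lX_l+\theta_rX_r)h'''(S)+O\big((X_l^2+X_r^2)/s\big)\Big\}.$$

Put $J=E[Uh''(S)]$. Then $\partial_l\partial_rF-Ja_la_rH_{lr}$ is the sum of the following terms:

- $a_la_rE[Uh''(S)(X_lX_r-H_{lr})]$. By (A4), these form a matrix of Frobenius norm at most $C/s$.
- $-a_la_r\theta_lE[Uh'''(S)X_l^2X_r]$ and its transpose. By (A4) with $\chi=h'''(S)X_l^2$, each row has norm at most $Cs^{-3/2}$, so the Frobenius norm is at most $C/s$.
- A remainder of order $s^{-2}$ in each entry, again with Frobenius norm at most $C/s$.

The off-diagonal part of the matrix $(a_la_rH_{lr})$ has operator norm at most $C/s$, and $|J|\le C$. Therefore,

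$$|\nabla^2F|_{op}\le C/s,\qquad|\nabla^2F|_F\le C/s+C|J|/\sqrt s.$$

Since $U$ is centred, Lemma A1 for $h''$ gives $|E_\varepsilon J|\le Cs^{-1/2}$. By (A3) and (A4), $|\nabla J|_2\le Cs^{-1/2}$. The Poincaré inequality yields $E_\varepsilon J^2\le C/s$, and hence $E_\varepsilon|\nabla^2F|_F^2\le C/s^2$.

Next, consider the mean gradient. With $S_l=S-\theta_lX_l$, Taylor expansions at $S_l$ give

$$\partial_lh(S)=a_lX_lh'(S_l)+O(|a_lX_l|^3),\qquad\overline{h'}=E_\varepsilon h'(S_l)+O(a_l^2X_l^2).$$

Thus $E_\varepsilon\partial_lF=a_lE[U\overline{h'}X_l]+O(s^{-3/2})$. As $h_1=0$, Lemma A1 gives $\|\overline{h'}\|_4\le Cs^{-1/2}$, so $|E_\varepsilon\nabla F|_2\le C/s$ by (A4). Using the Poincaré inequality in each coordinate, we obtain

$$E_\varepsilon|\nabla F|_2^2\le|E_\varepsilon\nabla F|_2^2+E_\varepsilon|\nabla^2F|_F^2\le C/s^2 .$$

Now let $G_j$ correspond to $U_j$. By (5), $\sum_jE_\varepsilon G_j^2\le\kappa\max_\varepsilon Eh(S)^2\le C\kappa$. For $q=\log(s\kappa)$, Lemma A2 gives

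$$\big\|\max_j|G_j|\big\|_{q,\varepsilon}\le\Big(\sum_jE_\varepsilon|G_j|^q\Big)^{1/q}\le\frac{Cq}s(s^4\kappa)^{1/q}\le\frac{Ce^4q}s.$$

By Markov's inequality, the maximum exceeds $e$ times this bound with probability at most $e^{-q}\le1/s$. Together with (A5), this proves (7). $\square$

**Proof of Corollary 1.** The vector $K^{-1/2}H^{-1}X$ has covariance matrix $H^{-1}/K\preceq I$, so its coordinates form a $1$-family. Since $E[H^{-1}XS]=\theta$, Theorem 1 gives (8). By (5) and Lemma A1, $|w|_2^2\le KER^2\le C/s$. $\square$

### Appendix A.2. Results from Section 4

Let $P_n$ denote the sample average, $\hat H$ the sample covariance matrix of $X$, and $\hat c$ the vector of sample covariances of $X$ with $Y$. Define $\hat\pi_j$ in the same way as $\pi_j$, with $\hat H$ in place of $H$. Put $u_j=E[W_jY]$, $\hat v_j=\hat\pi_j^\top\varepsilon$ and

$$\hat u_j=\hat\pi_j^\top\hat c_T\ \text{ for }j\in T,\qquad\hat u_j=\hat c_j-\hat\pi_j^\top\hat c_T\ \text{ for }j\notin T.$$

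Suppose that $\hat H_T$ is invertible. A solution of (2) with the signs of $\beta$ must satisfy $\hat b_T=\hat H_T^{-1}(\hat c_T-\lambda\varepsilon)=\hat u_T-\lambda\hat v_T$. The remaining optimality conditions read $|\hat u_j+\lambda\hat v_j|\le\lambda$ for $j\notin T$. If they are strict, the solution is unique ([17], Lemma 1). Consequently,

$$M_\lambda(\hat u,\hat v)>0\ \text{ implies recovery},\qquad M_\lambda(\hat u,\hat v)<0\ \text{ implies failure}.\tag{A6}$$

**Lemma A3.** *Suppose that Assumption 1 holds, $\max_j\|X_j\|_{\psi_2}\le K$ and $n\ge Cs\log p$. With $\mathbb P$-probability at least $1-C/s$, the matrix $\hat H_T$ is invertible and*

$$|\hat u-u|_\infty\le C\sqrt{\frac{\log p}n},\qquad|\hat v-v|_\infty\le C\sqrt{\frac{s\log p}n}.$$

**Proof.** Put $\ell=\log p$ and $d_j=\hat\pi_j-\pi_j$. We apply Bernstein's inequality and a union bound over $j$ and over a $1/4$-net of the unit sphere of $\mathbb R^s$ [19]. With probability at least $1-C/p$, this gives $|P_n[X_TX_T^\top]|_{op}\le C$ and

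$$|\hat H_T-H_T|_{op}+\max_{j\notin T}|\hat H_{Tj}-H_{Tj}|_2\le C\sqrt{(s+\ell)/n}.$$

On this event $\hat H_T$ is invertible. Since $|\pi_j|_2\le K$, we also have

$$\max_j|d_j|_2\le C\sqrt{(s+\ell)/n}.\tag{A7}$$

By Chebyshev's inequality and Lemma A1, with probability at least $1-C/n$,

$$P_n\sum_{l\in T}X_l^4\le Cs,\qquad P_n(\bar m-m_0)^2\le C/s.\tag{A8}$$

These events involve only the predictors. We condition on predictors for which they hold. The vectors $d_j$ are then fixed, and $\varepsilon$ is still uniform.

We claim that for fixed $\omega\in\mathbb R^n$ with $P_n\omega=0$ and $P_n\omega^2\le1$,

$$|P_n[\omega Y]|\le C\min\big(1,\sqrt{\ell/s}\big)\tag{A9}$$

with conditional probability at least $1-Cp^{-2}$. The bound by a constant is the Schwarz inequality. For the other bound, put $\Psi(\varepsilon)=P_n[\omega m(S)]$. Given $\varepsilon$, Hoeffding's inequality yields $|P_n[\omega Y]-\Psi|\le C\sqrt{\ell/n}$ with the required probability. By (A8),

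$$|E_\varepsilon\Psi|=|P_n[\omega(\bar m-m_0)]|\le Cs^{-1/2}.$$

By (A3) and (A8),

$$|\nabla\Psi|_2^2\le\frac Cs\,|P_n[X_TX_T^\top]|_{op}+\frac C{s^2}\,P_n\sum_{l\in T}X_l^4\le\frac Cs .$$

Now (A2) with $q=2\ell$ and Markov's inequality prove (A9).

Apply (A9) with $\omega_i$ proportional to $d_j^\top(X_T^{(i)}-P_nX_T)$, and apply the Hoeffding and Schwarz inequalities to $d_j^\top\varepsilon$. With probability at least $1-C/p$ we obtain, for all $j$,

$$|d_j^\top\hat c_T|+s^{-1/2}|d_j^\top\varepsilon|\le C|d_j|_2\min\big(1,\sqrt{\ell/s}\big)\le C\sqrt{\ell/n}.$$

The last step uses (A7) and $(s+\ell)\min(1,\ell/s)\le2\ell$. Since $\hat v_j-v_j=d_j^\top\varepsilon$, the second claim of the lemma follows.

Finally, $\hat u_j$ differs from $P_n[W_jY]-P_nW_j\,P_nY$ by $\pm d_j^\top\hat c_T$. Conditionally on $\varepsilon$ alone, the observations are i.i.d., and $W_j$ and $W_jY$ have bounded subgaussian norms. Thus, with probability at least $1-C/p$, all these sample covariances are within $C\sqrt{\ell/n}$ of $u_j$. $\square$

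**Proof of Theorem 2.** The covariance matrix of $(W_j)$ is block diagonal. Its blocks are $H_T^{-1}$ and a Schur complement of $H$, so $(W_j/\sqrt K)$ is a $\kappa$-family. Moreover, $E[W_jS]=\theta_j$ for all $j$. Theorem 1 gives $|u-\tilde u|_\infty\le C\log(s\kappa)/s$. Since

$$|M_\lambda(\hat u,\hat v)-M_\lambda(\tilde u,v)|\le|\hat u-\tilde u|_\infty+\lambda|\hat v-v|_\infty,$$

the result follows from Lemma A3 and (A6). $\square$

**Proof of Corollary 2.** Here $\tilde u=m_1\theta$ and $|v_j|\le|\pi_j|_1$. Therefore,

$$M_\lambda(\tilde u,v)\ge\min\Big\{\frac1{K^2\sqrt s}-K\lambda,\ \frac\lambda K\Big\}=\frac1{2K^4\sqrt s}.$$

This exceeds $r_\lambda$ if $C$ is large enough and $c$ is small enough. $\square$

### Appendix A.3. Results from Section 5

Assumption 2 holds throughout this section. For $A\subset T$ we write $x^A=\prod_{l\in A}x_l$. We need three known inequalities. Let $P(x)=\sum_{|A|=d}c_Ax^A$. Then

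$$\|P(\varepsilon)\|_{q,\varepsilon}\le q^{d/2}|c|_2\ \ (q\ge2),\qquad\|P(X_T)\|_4\le C^d|c|_2,\tag{A10}$$

$$P_\varepsilon\Big(|P(\varepsilon)|>\frac{|c|_2}{\sqrt{d!}}(2x)^{d/2}\Big)\le C_de^{-x}\quad(x>0,\ d\ge1).\tag{A11}$$

The bounds (A10) are hypercontractive inequalities ([22], Chapters 9 and 10). The bound (A11) is ([18], Theorem 1), and $C_d$ depends only on $d$. By duality, the second bound in (A10) gives

$$\sum_{|A|=d}(E[U\chi X^A])^2\le C\|U\|_2^2\|\chi\|_4^2,\qquad0\le d\le k.\tag{A12}$$

We call real random variables $(\chi_A)_{|A|=d}$ *$L$-bounded* if $\sum_A(E[U\chi_A])^2\le L^2EU^2$ for all $U\in L^2$. Equivalently, their Gram matrix has operator norm at most $L^2$.

**Lemma A4.** *Let $(U_j)$ be a $\kappa$-family, $q=\log(s\kappa)$ and $d\ge1$. If $(\chi_A)_{|A|=d}$ is $L$-bounded, then*

$$\Big\|\max_j\Big|\sum_{|A|=d}\varepsilon^AE[U_j\chi_A]\Big|\Big\|_{q,\varepsilon}\le(e\sqrt q)^dL.$$

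**Proof.** Put $\sigma_j^2=\sum_A(E[U_j\chi_A])^2\le L^2$. Since $E\chi_A^2\le L^2$, (5) gives $\sum_j\sigma_j^2\le\kappa s^dL^2$. By (A10), the $q$-th power of the left-hand side is at most $q^{dq/2}\sum_j\sigma_j^q\le q^{dq/2}L^q\kappa s^d$. Finally, $\kappa s^d\le e^{dq}$. $\square$

**Lemma A5.** *Let $(U_j)$ be a $\kappa$-family uncorrelated with $X_T$, and let $q=\log(s\kappa)\le s$. Put $Q_{j,d}=s^{-d/2}\sum_{|A|=d}\varepsilon^AE[U_jX^A]$. With $P_\varepsilon$-probability at least $1-1/s$,*

$$\max_j\Big|E[U_jY]-\frac{m_2}2E[U_jR]-m_kQ_{j,k}\Big|\le C\Delta,\qquad\text{where }\ \Delta=\frac{\sqrt q}s+\Big(\frac qs\Big)^{(k+1)/2}.$$

**Proof.** We first treat the function $e^{\mathrm itz}$, $t\ne0$, in place of $m(z)$. Put $x=|t|/\sqrt s$ and $y_l=tX_l/\sqrt s$. Then

$$e^{\mathrm itS}=\sum_{A\subset T}\mathrm i^{|A|}\varepsilon^A\psi_A,\qquad\psi_A=\prod_{l\in A}\sin y_l\prod_{l\in T\setminus A}\cos y_l .$$

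We claim that

$$\Big\|\max_j\Big|E[U_j(e^{\mathrm itS}-\psi_\emptyset)]-e^{-t^2/2}\sum_{d=1}^k(\mathrm it)^dQ_{j,d}\Big|\Big\|_{q,\varepsilon}\le C|t|(1+|t|)^{3k}\Delta.\tag{A13}$$

Fix a small constant $c\le1/(4e)$. Suppose first that $x\sqrt q\ge c$. The variables $X^A$ are orthonormal, so Lemma A4 gives $\|\max_j|Q_{j,d}|\|_{q,\varepsilon}\le e^d$. The left-hand side of (A13) is then bounded by a constant, and hence by $C(x\sqrt q)^{k+1}$. This proves (A13) in this case. From now on, $x\sqrt q<c$.

Consider the degrees $d>k$. Put $\alpha=E\sin^2y_l$ and $\zeta=E[\sin y_l\cos y_l]=\frac12E[\sin2y_l-2y_l]$. For $c$ small enough, Taylor's formula gives $x^2/2\le\alpha\le x^2$ and $|\zeta|\le x^2$. The Gram matrix $\Sigma$ of the pair $(\cos y_l,\ (2x)^{-1}\sin y_l)$ satisfies

$$I-\Sigma=\begin{pmatrix}\alpha&-\zeta/(2x)\\-\zeta/(2x)&1-\alpha/(4x^2)\end{pmatrix}.$$

The diagonal is positive and the determinant is at least $3x^2/8-x^2/4>0$, so $\Sigma\preceq I$. By independence, the Gram matrix of $((2x)^{-|A|}\psi_A)_{A\subset T}$ is $\Sigma^{\otimes s}\preceq I$. Hence $(\psi_A)_{|A|=d}$ is $(2x)^d$-bounded. By Lemma A4, the degrees $d>k$ contribute at most

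$$\sum_{d>k}(2ex\sqrt q)^d\le C|t|^{k+1}(q/s)^{(k+1)/2}.$$

Consider now $1\le d\le k$, and put $\chi_A=\psi_A-e^{-t^2/2}y^A$ for $|A|=d$. Writing $\sin y=y\cos y+(\sin y-y\cos y)$ and expanding the product, we get

$$\chi_A=(\psi_\emptyset-e^{-t^2/2})y^A+\sum_{\emptyset\ne B\subset A}\omega_B\,y^{A\setminus B},\qquad\omega_B=\prod_{l\in B}(\sin y_l-y_l\cos y_l)\prod_{l\in T\setminus B}\cos y_l .$$

Since $|\sin y-y\cos y|\le|y|^3/3$, we have $\|\omega_B\|_4\le Cx^{3|B|}$. Lemma A1 for $f(z)=\cos tz$ gives $\|\psi_\emptyset-e^{-t^2/2}\|_4\le C(1+|t|)^3s^{-1/2}$. We apply the Schwarz inequality to the $2^d$ terms of $\chi_A$, and then (A12) for each fixed $B$. For $\|U\|_2\le1$ this yields

$$\sum_{|A|=d}(E[U\chi_A])^2\le Cx^{2d}\Big\{\frac{(1+|t|)^6}s+\sum_{b=1}^d(sx^4)^b\Big\}\le C\,\frac{t^{2d}(1+|t|)^{4k}}{s^{d+1}}.$$

By Lemma A4, the degree $d$ contributes at most $C|t|^d(1+|t|)^{2k}(q/s)^{d/2}s^{-1/2}$. Since $(q/s)^{d/2}s^{-1/2}\le\sqrt q/s$, (A13) follows.

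By Assumption 2, $m'(z)=\int e^{\mathrm itz}\varphi(t)\,dt$ for a bounded function $\varphi$ that decays faster than every power. Consequently,

$$m(S)-\bar m=\int(e^{\mathrm itS}-\psi_\emptyset)\frac{\varphi(t)}{\mathrm it}\,dt,\qquad m_d=\int(\mathrm it)^de^{-t^2/2}\,\frac{\varphi(t)}{\mathrm it}\,dt\quad(d\ge1).$$

Minkowski's inequality and (A13) give

$$\Big\|\max_j\Big|E[U_jY]-E[U_j\bar m]-\sum_{d=1}^km_dQ_{j,d}\Big|\Big\|_{q,\varepsilon}\le C\Delta.$$

Here $Q_{j,1}=0$, and $m_d=0$ for $1<d<k$. By Lemma A1, $E[U_j\bar m]=m_2E[U_jR]/2+O(1/s)$. Markov's inequality finishes the proof. $\square$

Recall that $\tau^2=\mu_4-\mu_3^2-1$, and define

$$V=\frac1{\tau\sqrt s}\sum_{l\in T}(X_l^2-1-\mu_3X_l),$$

with $V=0$ if $\tau=0$. The variable $V$ is orthogonal to every $X^A$, and $EV^2=1$ if $\tau>0$. If $U$ is uncorrelated with $X_T$, then

$$\sqrt s\,E[UR]=\tau E[UV].\tag{A14}$$

**Lemma A6.** *Suppose that $\Gamma$ is bounded. Uniformly over $\kappa$-families $(U_j)$ uncorrelated with $X_T$, with $P_\varepsilon$-probability at least $1-C/s$,*

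$$\sqrt s\max_j|E[U_jY]|\le m_1\sqrt\Gamma+o(1).$$

**Proof.** Since $\Gamma$ is bounded, $q=\log(s\kappa)=O(s^{1-1/k})$. Hence $\Delta=o(s^{-1/2})$ in Lemma A5. Put $\alpha_j=E[U_jV]$ and $\sigma_j^2=\sum_{|A|=k}(E[U_jX^A])^2$. By orthogonality, $\alpha_j^2+\sigma_j^2\le1$. By (5), $\sum_j\sigma_j^2\le\kappa s^k$.

Let $x_0=\log(\kappa s^{k+1})$. For each $j$ with $\sigma_j>0$, apply (A11) with $x_j=x_0+\log\sigma_j^{-2}$. The exceptional probabilities sum to at most $Ce^{-x_0}\sum_j\sigma_j^2\le C/s$. Using $1+z\le e^z$ and $x_0\to\infty$, we get

$$\sigma_jx_j^{k/2}\le x_0^{k/2}\sigma_j^{1-k/x_0}\le x_0^{k/2}(\sigma_j+o(1))$$

uniformly in $\sigma_j\in(0,1]$. Moreover, $x_0=\log\kappa+o(s^{1-1/k})$. Lemma A5 and (A14) now give, for all $j$,

$$\sqrt s\,|E[U_jY]|\le\frac{|m_2|\tau}2|\alpha_j|+\frac{|m_k|(2\log\kappa)^{k/2}}{\sqrt{k!}\,s^{(k-1)/2}}\,\sigma_j+o(1).$$

The Schwarz inequality finishes the proof. $\square$

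**Lemma A7.** *If $\liminf\Gamma>1$, then there are constants $\delta,K>0$ and distributions in $\mathcal D(\kappa,K)$ with $\lambda_{\min}(H)\ge1/K$ such that*

$$P_\varepsilon\Big(\sqrt s\max_{j\notin T}E[X_jY]\ge(1+\delta)m_1\Big)\to1.$$

**Proof.** Let $N=\lfloor\min\{\kappa,\exp(C_1s^{1-1/k})\}\rfloor$, and put

$$\gamma_1=\frac{m_2\tau}{2m_1},\qquad\gamma_2=\frac{m_k(2\log N)^{k/2}}{m_1\sqrt{k!}\,s^{(k-1)/2}},\qquad\gamma=\sqrt{\gamma_1^2+\gamma_2^2}.$$

Thus $\gamma^2$ is the value of (4) with $N$ in place of $\kappa$. For a large constant $C_1$, the sequence $\gamma$ is bounded and $\liminf\gamma>1$. Fix $\delta\in(0,1/3)$ such that $(1-\delta)(1-3\delta)\liminf\gamma>1+\delta$.

We first construct polynomial predictors. For $\xi_1,\dots,\xi_N\in\{-1,1\}^T$, let

$$U_j=\frac{\gamma_1}\gamma V+\frac{\gamma_2}\gamma\binom sk^{-1/2}\sum_{|A|=k}\xi_j^AX^A .$$

These variables have unit variance and form an $N$-family uncorrelated with $X_T$. By (A10), $\|U_j\|_4\le C$. Lemma A5 and (A14) show that, with $P_\varepsilon$-probability at least $1-1/s$ and uniformly in $j$,

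$$\sqrt s\,E[U_jY]=\frac{m_1\gamma_1^2}\gamma+\frac{\gamma_2m_k}{\gamma\,s^{(k-1)/2}}\binom sk^{-1/2}\Lambda_j+o(1),\qquad\Lambda_j=\sum_{|A|=k}\xi_j^A\varepsilon^A.\tag{A15}$$

Choose the $\xi_j$ independently and uniformly. We claim that

$$\sqrt s\max_jE[U_jY]\ge(1-\delta)m_1\gamma\tag{A16}$$

with probability tending to one. By passing to subsequences, we may assume that $N$ is bounded or $N\to\infty$. If $N$ is bounded, then $\gamma_2\to0$ and $\binom sk^{-1/2}\Lambda_j$ has unit variance, so (A16) follows from (A15).

Let $N\to\infty$. The sums $L_j=\xi_j^\top\varepsilon$ are i.i.d. The binomial tail satisfies $P(L_j\ge z\sqrt s)=\exp(-(1+o(1))z^2/2)$ when $z\to\infty$ and $z=o(\sqrt s)$. Since $\log N=o(s)$, it follows that $\max_jL_j/\sqrt{2s\log N}\to1$ in probability.

The number $\Lambda_j$ is the $k$-th elementary symmetric polynomial in the signs $\xi_{jl}\varepsilon_l$. Their odd power sums equal $L_j$ and their even power sums equal $s$. By Newton's identities, $k!\Lambda_j-L_j^k$ is a fixed linear combination of terms $L_j^as^b$ with $a<k$ and $a+2b\le k$. At the maximizing index $L_j/\sqrt s\to\infty$, so

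$$\Lambda_j=(1+o_P(1))\,(2s\log N)^{k/2}/k!.$$

The second term of (A15) is then $m_1\gamma_2^2/\gamma+o_P(1)$, which proves (A16). By Fubini's theorem we can fix nonrandom $\xi_j$ for which (A16) holds with $P_\varepsilon$-probability tending to one.

It remains to make the predictors subgaussian. Clip $U_j$ to an interval $[-B,B]$, subtract the orthogonal projection onto the span of $1$ and $X_T$, and call the result $U_j'$. The variable $U_j$ is orthogonal to this span, so for a large constant $B$,

$$\|U_j'-U_j\|_2\le\|U_j\|_4^2/B\le\delta.$$

Also $\|U_j'\|_2\le1$. The coefficient vector of the projection has norm at most one, so $\|U_j'\|_{\psi_2}\le C(1+B)$ by (6). The variables $(U_j'-U_j)/\delta$ form an $N$-family uncorrelated with $X_T$. Lemma A6 and (A16) therefore give $\sqrt s\max_jE[U_j'Y]\ge(1-3\delta)m_1\gamma$ with probability tending to one.

Take $N$ irrelevant predictors of the form $(1-\delta)U_j'+t_jZ_j$. Here the $Z_j$ are independent standard normal variables, independent of $X_T$, and $t_j$ makes the variance equal to one. Note that $t_j^2\ge\delta$. Let the other $p-s-N$ irrelevant predictors be further independent standard normal variables. Then $\delta\le\lambda_{\min}(H)$ and $\lambda_{\max}(H)\le N\le\kappa$. Since $E[Z_jY]=0$, the claim follows from the choice of $\delta$. $\square$

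**Proof of Theorem 3.** In the class $\mathcal D(\kappa,K)$ we have $W_j=X_j$ for all $j$. Moreover, $v_j=\varepsilon_j$ for $j\in T$, and $v_j=0$ otherwise. For $j\in T$ we have $E[X_jR]=\mu_3/s$. Theorem 1, applied to the $1$-family $X_T$, thus gives $\sqrt s\,\varepsilon_ju_j=m_1+o(1)$ uniformly in $j\in T$.

Put $D=\sqrt s\max_{j\notin T}|u_j|$. By Lemma A3, with $\mathbb P$-probability at least $1-C/s$ and for all $z>0$ simultaneously,

$$\Big|\sqrt s\,M_{z/\sqrt s}(\hat u,\hat v)-\min\{m_1-z,\ z-D\}\Big|\le\frac{C(1+z)}{\sqrt{C_0}}+o(1).\tag{A17}$$

(a) Lemma A6 gives $D\le m_1\sqrt\Gamma+o(1)$. Choose $z=c_0$ strictly between $m_1\limsup\sqrt\Gamma$ and $m_1$. The minimum in (A17) is then bounded below by a positive constant. For large $C_0$ the margin is positive, and (A6) gives recovery.

(b) For the distributions of Lemma A7, $D\ge(1+\delta)m_1$ with probability tending to one. On this event there is $c'>0$, depending only on $\delta$ and $m_1$, such that $\min\{m_1-z,z-D\}\le-c'(1+z)$ for all $z>0$. For large $C_0$, (A17) shows that the margin is negative for every $\lambda>0$, and (A6) gives failure. $\square$
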